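# Consistency Collapses the Neural Process Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Which Neural Processes are stochastic processes? Attention and depth enlarge the class of predictors that a Neural Process can represent. We prove that this gain disappears when predictions must obey the chain rule, at every depth and for arbitrary analytic feed-forward maps. With a Gaussian head, a consistent Transformer Neural Process (TNP) of bounded size is Bayesian linear regression on finitely many features, even if its weights change with the context size. With any regular head, a TNP that is consistent to first order in the weight of an observation is a Conditional Neural Process, and its predictions lie in a finite-dimensional exponential family. For two classes, such a network ignores either its context or its target input. Finally, the exact RBF posterior variance on $n$ points needs total width $\Omega(n^{1/3})$ under any smooth encoding of the context, although one attention sum can read out the mean. The collapse results are analogues of the Pitman–Koopman–Darmois theorem for models that have no finite-dimensional bottleneck.

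## 1 Introduction

A Neural Process (NP) maps a context set and a target input to a predictive distribution (Garnelo et al., 2018). Its outputs are used as posteriors: a label is sampled, appended to the context, and conditioned on. This is justified when the predictions are the conditionals of one stochastic process, a property called consistency.

Conditional NPs (CNPs) were followed by Attentive NPs (ANPs; Kim et al., 2019), Transformer NPs (TNPs; Nguyen and Grover, 2022) and prior-data fitted networks (Müller et al., 2022). Young (2026a) arranges these architectures in an expressiveness hierarchy, using the Gaussian process (GP) posterior as the main test case. That hierarchy compares arbitrary predictive maps. It leaves open whether the extra maps include the posterior of any prior.

We therefore ask: *Which consistent predictors does attention add?*

For Gaussian heads the answer is none. A consistent TNP with $S$ attention channels, arranged in any number of layers, is Bayesian linear regression on at most $2S$ features (Theorem 5). For general heads we prove the same collapse under first-order consistency (Theorem 6). This condition holds for every penalized likelihood predictor, and for the large-context limit of any fixed network whose chain-rule error is $o(1/n)$. In classification it leaves no way to learn how the label depends on the input (Corollary 8). We also give an explicit size bound for the RBF posterior that allows ReLU activations and an arbitrarily powerful context encoder (Theorem 10).

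Both collapse theorems rest on one mechanism. The interactions between observations that softmax attention creates form forests of bounded height. Consistency turns any single such interaction into paths of every length.

## 2 Related Work

Young (2026a) argues that CNPs and ANPs cannot represent generic GP posterior means, and studies their approximation by deep TNPs. Kang et al. (2026) and Yan et al. (2026) construct transformers that approximate GP inference by Richardson iteration. These works start from a given posterior. We start from the architecture and determine which consistent predictors it contains, at all depths. Our proofs do not use their results.

Autoregressive NPs are known to be inconsistent in general (Bruinsma et al., 2023). Young (2026b) bounds a conditioning gap for CNPs. Related gaps have been studied for language models, TNPs and tabular models (Falck et al., 2024; Mortimer et al., 2026; Klötergens et al., 2026). Mittal et al. (2025) prove that the usual attention masks do not guarantee exchangeability, and call for new architectures. We show that, in the settings above, no choice of weights, depth or analytic feed-forward maps attains it outside the CNP class.

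The Pitman–Koopman–Darmois theorem derives an exponential family from a sufficient statistic of fixed dimension (Koopman, 1936). Fortini et al. (2000) study predictive sufficiency and characterize exchangeable predictive rules. A TNP retains a vector for every observation, so here the existence of a finite statistic is what must be proved. The closest precedents we know are the restrictions that consistency places on kernel density estimates (West, 1991) and on measure-valued Pólya urns (Sariev and Savov, 2024). Those rules are a single normalized sum over the data.

Several of our tools are classical. Tree expansions of nested derivatives are standard in numerical analysis (Butcher, 1963). Lemma 2 adapts the usual differential-algebra argument for independence of exponentials (see Ax, 1971). Gaussian conditionals are treated by Arnold et al. (1999). Lemma 16 is in the spirit of the cylinder theorem of Hartman and Nirenberg (1959), and Theorem 10 uses a form of matrix rigidity (Valiant, 1977).

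## 3 Preliminaries

Let $\mathcal X\subseteq\mathbb R^{d_x}$ be open and connected. Let $\mathcal Y$ be a finite set with $c$ elements, or an open subset of $\mathbb R^{d_y}$ with $c$ components. A *token* $\zeta$ is an observation $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$ or a target $x\in\mathcal X$. We call the connected components of the token space *sheets*. There are $c$ observation sheets and one target sheet.

We identify a context with its counting measure $\mu=\sum_i\delta_{z_i}$. Attention is also defined for weighted contexts, that is, on the set $\mathcal M$ of finitely supported nonnegative measures. We write $\partial_z$ for the derivative with respect to the weight of $z$. A *context domain* is a nonempty convex set $\mathcal U\subseteq\mathcal M$ with $\mathcal U+\mathcal M\subseteq\mathcal U$. Examples are all nonzero measures, and all measures with a nonsingular design matrix.

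**Heads.** A head is a family of positive densities $p(y\mid\theta)$, with $\theta$ in an open subset of $\mathbb R^{d_\theta}$. We assume it is *regular*: $\log p$ is analytic in $(y,\theta)$, and
$$\mathbb E\,\nabla_\theta\log p=0,\qquad \mathbb E\,[\nabla_\theta\log p\,\nabla_\theta\log p^\top]=-\mathbb E\,\nabla_\theta^2\log p\succ0 .$$
Gaussian, Student, categorical and binned heads are regular.

**Transformer Neural Process (TNP).** A TNP of size $S$ computes scalar channels $r_1,\dots,r_S$ in order:
$$
\begin{aligned}
h_s(\zeta)&=(\zeta,r_1(\zeta),\dots,r_{s-1}(\zeta)) &&\text{(state)}\\
M_s(\zeta,z)&=\exp\langle q_s(h_s(\zeta)),k_s(h_s(z))\rangle\;v_s(h_s(z)) &&\text{(message)}\\
r_s(\zeta)&=\textstyle\int M_s(\zeta,z)\,d\mu(z) &&\text{(attention sum)}\\
\theta(x;\mu)&=g(h_{S+1}(x)) &&\text{(decoder)}
\end{aligned}
$$
The maps $q_s,k_s,v_s,g$ are arbitrary real-analytic maps on open sets containing the states that occur. They may differ between sheets. Queries and keys have dimension at most $S$. We write $\ell(z;\mu)=\log p(y\mid\theta(x;\mu))$.

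A softmax denominator is a channel with $v_s=1$, and the context size is a channel with $q_s=0$ and $v_s=1$. The definition therefore covers multi-head softmax attention, residual connections, layer normalization, and GELU, SiLU or tanh networks of any size. An $L$-layer model of width $w$ has $S=O(Lw)$.

**ANP and CNP.** In an ANP, $q_s,k_s,v_s$ see only the token. In a CNP, additionally $q_s=0$. Thus a CNP has the form $\theta(x;\mu)=g(x,\int T\,d\mu)$ for a finite feature vector $T$.

**Definition 1 (Consistency).** The log-ratio between the two orders of the chain rule is
$$\Delta(z,z';\mu)=\ell(z;\mu)+\ell(z';\mu+\delta_z)-\ell(z';\mu)-\ell(z;\mu+\delta_{z'}).$$
A predictor is *consistent* if $\Delta=0$ for all unweighted contexts, including the empty one. It is *first-order consistent* on $\mathcal U$ if
$$\partial_z\ell(z';\mu)=\partial_{z'}\ell(z;\mu)\qquad\text{for all }z,z'\in\mathcal Z,\ \mu\in\mathcal U .$$

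Consistency says that chain-rule joint densities do not depend on the order of the observations, so that they define a stochastic process. First-order consistency is the same requirement for observations of infinitesimal weight. Corollary 7 connects the two.

## 4 Attention Builds Forests

Take blocks of variables $z_0,\dots,z_m$ and a field $\mathbb K$ of characteristic zero. Let $\mathcal B$ be the ring of *finite* sums of products $a_0(z_0)\cdots a_m(z_m)$ of formal power series over $\mathbb K$.

A *pattern* is a sum $\Gamma=\sum_{i<j}\gamma_{ij}(z_i,z_j)$, where each $\gamma_{ij}\in\mathcal B$ vanishes when $z_i=0$ or $z_j=0$. Its *graph* has an edge $ij$ when $\gamma_{ij}\ne0$. To apply these notions to analytic functions, we fix an origin on each sheet, all over the same input $x^\circ$, and take Taylor series.

**Lemma 2 (Independence of Patterns).** *The series $e^\Gamma$, for distinct patterns $\Gamma$, are linearly independent over $\mathcal B$.*

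A finite sum $\sum_\Gamma b_\Gamma e^\Gamma$ therefore has a well-defined coefficient at each pattern.

**Lemma 3 (Forest Expansion).** *Let a TNP of size $S$ be defined at a measure $\mu$ with $N$ atoms. Let $f$ be $\ell(z_0;\cdot)$ or a coordinate of $\theta(x_0;\cdot)$. On each product of sheets, $\partial_{z_1}\cdots\partial_{z_m}f(\mu)$ is a finite sum of terms $b\,e^\Gamma$ with $b\in\mathcal B$. Each graph is a forest in which no path starting at vertex $0$ has more than $S$ edges.*

*The number of terms, and of products within each $b$ and $\Gamma$, is bounded in terms of $S,m,N$. For $m=1$,*
$$\partial_zf=\sum_{s=1}^S\Big(\alpha_sM_s(x_0,z)+\sum_{a\in\operatorname{supp}\mu}\alpha_{s,a}M_s(a,z)\Big),\tag{1}$$
*where the coefficients $\alpha$ are analytic functions of the variable at vertex $0$ alone.*

Both proofs are in Appendix A.

## 5 Gaussian Heads

The rank of a kernel $K$ is the dimension of the span of the functions $K(\cdot,x)$.

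**Theorem 4 (Representable GP Means Have Finite Rank).** *For every $S$ there is an $n_0(S)$ with the following property. Consider GP regression with analytic mean, analytic covariance $K$ and analytic noise variance $\sigma^2(x)>0$. If, for a single $n\ge n_0(S)$, a TNP of size $S$ outputs the posterior mean on all contexts of size $n$, then $K$ has rank at most $2S$.*

*Proof sketch.* Near a context of $n$ identical points, multiplicities act as real weights up to order $n$. The $m$-th weight derivative of the posterior mean is a sum of paths with $m$ edges, each edge carrying the posterior covariance. By (1), that covariance is a finite sum of exponentials. A nontrivial exponential would give a path forbidden by Lemma 3. What remains has rank at most $2S$. ∎

**Theorem 5 (Collapse for Gaussian Heads).** *Let $\mathcal Y=\mathbb R$. Suppose that for each $n\ge0$, the mean and variance of a Gaussian prediction from $n$ observations are computed by a TNP of size at most $S$. The network may depend on $n$. If the predictor is consistent, it is the posterior predictive of*
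$$y=m(x)+\langle\beta,\phi(x)\rangle+\sigma(x)\epsilon,\qquad\beta\sim\mathcal N(0,\mathbf I_r),\quad r\le2S,$$
*with independent standard normal noise and analytic $m,\phi,\sigma$. In particular, it is a CNP of size at most $S(2S+3)$.*

Every model of this form is consistent, so the theorem characterizes the consistent Gaussian TNPs of bounded size. Full proofs are in Appendix B.

## 6 General Heads

**Theorem 6 (First-Order Collapse).** *Let a TNP with a regular head be first-order consistent on a context domain $\mathcal U$. Then there are a finite vector $T$ of analytic functions on $\mathcal Z$, and maps $\ell_0,\beta,\tilde g$, such that for all $\mu\in\mathcal U$,*
$$\ell(z;\mu)=\ell_0(z)+\langle\beta(\mu),T(z)\rangle,\qquad\theta(x;\mu)=\tilde g\Big(x,\int T\,d\mu\Big).$$
*Thus the network is a CNP, and its predictions lie in a finite-dimensional exponential family.*

*Proof sketch.* The proof has four stages.

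*(1) Riccati equation.* Adding data whose scores sum to zero leaves the prediction unchanged. Meanwhile the influence of one point on another obeys an equation of the form $\dot R=-RJR$ with $J\succ0$. The solution cannot blow up, so the influence kernel is positive semidefinite.

*(2) No edges.* Iterating the equation produces paths of every length. By Lemmas 2 and 3, every pattern with an edge has coefficient zero.

*(3) Pruning.* We can therefore delete the attention between new tokens without changing the output. This leaves finitely many rounds of adaptive pooling.

*(4) Convexity.* Positive semidefiniteness forces adaptive pooling to reduce to fixed features. ∎

**Corollary 7 (Consistency Gap).** *Consider one network that reads the empirical measure $\mu/n$ and whose maps may also depend analytically on $1/n$. Suppose it is defined at $1/n=0$ on the probability measures in a context domain $\mathcal U$ that is closed under positive scaling. Then either its limit at $1/n=0$ is a CNP, or there are $z,z'$, a distribution $\nu\in\mathcal U$ and a constant $C\neq0$ such that*
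$$n\,\Delta(z,z';\mu_n)\to C\quad\text{almost surely},$$
*where $\mu_n$ consists of $n$ independent draws from $\nu$.*

An ordinary softmax TNP with fixed weights and analytic activations satisfies the hypothesis.

**Corollary 8 (Classifiers).** *Let $\mathcal Y$ be finite in Theorem 6. Then $p(y\mid x,\mu')/p(y\mid x,\mu)$ does not depend on $x$, for any $\mu,\mu'\in\mathcal U$. With two classes, the predictor is independent of the context or independent of the target input.*

**Corollary 9 (Penalized Likelihood).** *Fix a class of functions $f$ and a penalty $\Omega$. Suppose that for every $\mu\in\mathcal U$, the output $\theta(\cdot;\mu)$ of a TNP maximizes $\int\log p(y\mid f(x))\,d\mu-\Omega(f)$ over the class. Then the TNP is first-order consistent, and hence a CNP.*

For example, no TNP computes weighted ridge logistic regression exactly, even with one nonconstant analytic feature. Full proofs are in Appendix C.

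## 7 The Cost of Posterior Variance

The threshold $n_0(S)$ in Theorem 4 is not explicit. For the RBF kernel we obtain a polynomial bound in a much larger model.

A *cached predictor* stores vectors $h_1,\dots,h_n\in\mathbb R^d$, each an arbitrary function of the whole context. At a target $x$ it computes
$$r_s=\sum_{j=1}^nf_{s,j}(x,r_1,\dots,r_{s-1},h_j)\in\mathbb R,\qquad s=1,\dots,S,$$
and outputs $g(x,r_1,\dots,r_S)$. All maps are only required to be twice continuously differentiable. The encoder may have any depth, use positional encodings, or invert the Gram matrix.

**Theorem 10 (Variance Lower Bound).** *Let $K(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$, with constant noise variance $\sigma^2>0$. If a cached predictor equals the GP posterior variance on a nonempty open set of targets and $n$-point contexts, then*
$$n\le192\,S\,(S+d^2).$$

A TNP is a cached predictor with $d=S+2$, so it needs $S=\Omega(n^{1/3})$. This also covers ReLU networks, whose activation pattern is constant on some open subset. In contrast, the posterior mean needs only $S=1$ and $d=2$: store $x_j$ and the $j$-th entry of $(\mathbf K+\sigma^2\mathbf I)^{-1}y$. The proof is in Appendix D.

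## 8 The Hierarchy under Consistency

Let $\mathcal F_{\rm CNP}\subseteq\mathcal F_{\rm ANP}\subseteq\mathcal F_{\rm TNP}$ be the predictors of each type, over all finite sizes.

**Theorem 11 (Collapse of the Hierarchy).** *Let $\mathcal G$ be the class of consistent predictors with a Gaussian head, or the class of first-order consistent predictors with a given regular head on a context domain. Then*
$$\mathcal F_{\rm CNP}\cap\mathcal G=\mathcal F_{\rm ANP}\cap\mathcal G=\mathcal F_{\rm TNP}\cap\mathcal G .$$

*Proof.* Theorems 5 and 6 give $\mathcal F_{\rm TNP}\cap\mathcal G\subseteq\mathcal F_{\rm CNP}$. ∎

## 9 Discussion

Table 1 collects the results. None of them restricts the number of layers.

| Requirement | Network | Consequence |
|---|---|---|
| Exact GP mean at one large $n$ | analytic, size $S$ | kernel rank at most $2S$ |
| Consistent, Gaussian head | analytic, size $S$, weights may vary with $n$ | Bayesian linear regression |
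| First-order consistent, regular head | analytic, any size | CNP, exponential family |
| First-order consistent, two classes | analytic, any size | ignores context or target |
| Exact RBF variance | any smooth cache | $S(S+d^2)\ge n/192$ |

*Table 1: What remains representable.*

Our results have three main limitations.

First, they concern exact and leading-order identities. They are compatible with accurate approximation, and the constant in Corollary 7 may be small.

Second, the collapse theorems use analytic maps and dot-product scores. They do not cover hard attention, general learned pairwise biases, or convolutional NPs on a continuum.

Third, we do not classify exactly consistent networks with non-Gaussian heads and no analytic large-context limit. Such networks exist. The posterior over two fixed classifiers is a consistent CNP whose limit is discontinuous. Whether attention adds any examples of this kind remains open.

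For model design, the results say that an exactly consistent Gaussian model with infinite-rank uncertainty needs something beyond a bounded stack of analytic attention layers. An explicit linear solve would do, as would a size that grows with the context. Theorem 10 also identifies a cost of encoding the context once for all targets. The construction of Kang et al. (2026) lets context tokens read the target before computing the variance, and so falls outside that restriction.

## Appendix A: Forest Proofs

### A.1 Proof of Lemma 2 (Independence of Patterns)

Suppose there is a nontrivial relation. Take a shortest one with coefficients in the fraction field of $\mathcal B$. After division by one of its terms it reads $1+\sum_{\Gamma\ne0}b_\Gamma e^\Gamma=0$. Applying any partial derivative $D$ gives a shorter relation, so $Db_\Gamma+b_\Gamma D\Gamma=0$. Fix a $\Gamma\ne0$ that occurs, and write $b_\Gamma=f_1/f_2$ with nonzero $f_1,f_2\in\mathcal B$. Then
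$$f_1f_2\,D\Gamma=f_1Df_2-f_2Df_1.\tag{2}$$

Relabel so that vertex $0$ lies on an edge, and choose $D$ in a coordinate of $z_0$ with $D\Gamma\ne0$. Regard elements of $\mathcal B$ as power series in $z_0$ over the fraction field $\mathbb L$ of $\mathbb K[[z_1,\dots,z_m]]$. Some coefficient $\beta$ of $D\Gamma$ is a nonzero series without constant term, and is therefore transcendental over $\mathbb K$. Valuations extend to field extensions, so $\mathbb L$ has a valuation, trivial on $\mathbb K$, with $\operatorname{val}(\beta)<0$.

The coefficients of a nonzero $f\in\mathcal B$ span a finite-dimensional $\mathbb K$-space. Their valuations thus have a minimum, which we call $\operatorname{val}(f)$. Clearly $\operatorname{val}(Df)\ge\operatorname{val}(f)$. Also $\operatorname{val}(ff')=\operatorname{val}(f)+\operatorname{val}(f')$. To see this, divide each factor by a coefficient of least valuation and reduce to the residue field, over which power series form a domain.

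Now (2) gives $\operatorname{val}(D\Gamma)\ge0$, contradicting $\operatorname{val}(\beta)<0$. ∎

### A.2 Proof of Lemma 3 (Forest Expansion)

Say that a function $f(\zeta_0;\mu)$ has *height at most $s$* if all its weight derivatives at $\mu$ have expansions as in the lemma, with $s$ in place of $S$.

An analytic function of $\zeta_0$ and of functions of height at most $s$ again has height at most $s$. Indeed, the chain rule multiplies derivatives taken along disjoint subsets of $z_1,\dots,z_m$, and this joins their forests at vertex $0$ only.

We show by induction that $r_s$ has height at most $s$. We have
$$\partial_{z_1}\cdots\partial_{z_m}r_s(\zeta_0)=\int\partial_{z_1}\cdots\partial_{z_m}M_s(\zeta_0,a)\,d\mu(a)+\sum_{i=1}^m\Big(\prod_{j\ne i}\partial_{z_j}\Big)M_s(\zeta_0,z_i).\tag{3}$$
Abbreviate $q_s(h_s(\zeta))$ to $q_s(\zeta)$, and likewise for $k_s$ and $v_s$. A weight derivative of $M_s(\zeta,z)$ is $e^{\langle q_s(\zeta),k_s(z)\rangle}$ times a sum of products. The factors are derivatives of $q_s(\zeta)$, $k_s(z)$ and $v_s(z)$ along disjoint sets of variables. If $o,o'$ are the origins of the two sheets, the exponential is a product of one-token functions and $e^{\gamma_s}$, where
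$$\gamma_s(\zeta,z)=\langle q_s(\zeta)-q_s(o),\,k_s(z)-k_s(o')\rangle.\tag{4}$$

Each term in the last sum of (3) thus joins two disjoint forests of height at most $s-1$, rooted at $0$ and $i$, by at most the edge $0i$. In the integral the second root is fixed at an atom, so its edges become one-token factors. This proves the height bound. The construction also bounds the number of terms and products.

For $m=1$, equation (3) writes $\partial_zr_s(\zeta)$ as $M_s(\zeta,z)$ plus a linear combination of the $\partial_zr_{s'}(\zeta)$ and $\partial_zr_{s'}(a)$ with $s'<s$. The coefficients do not depend on $z$. Induction gives (1). ∎

## Appendix B: Gaussian Head Proofs

### B.1 Proof of Theorem 4 (Representable GP Means Have Finite Rank)

Suppose the theorem fails for some $S$. Then there is a sequence of examples with $n\to\infty$ and kernel rank at least $2S+1$. Absorbing the prior mean into the network maps, we may assume it is zero. Steps 1 and 2 apply to each example separately.

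*Step 1: Reduction to one dimension.* Choose $2S+1$ linearly independent functions $K(\cdot,p_j)$. By analyticity they remain independent on a ball in $\mathcal X$. They are also independent on an analytic curve $\xi$ in that ball: take one passing close to $2S+1$ points where their evaluation matrix is invertible. Their Wronskian along $\xi$ is nonzero at some parameter value, which we call $0$.

The derivatives of orders $0,\dots,2S$ of $\tau\mapsto K(\xi(\tau),\cdot)$ at $0$ are then independent in the reproducing kernel Hilbert space. Restrict all inputs to the curve. The matrix of Taylor coefficients of $K$ with both degrees at most $2S$ is now positive definite.

Put $o=(0,0)$ and $\mu_0=n\delta_o$. The posterior covariance at $\mu_0$ is
$$R(x,x')=K(x,x')-\frac{K(x,0)K(0,x')}{K(0,0)+\sigma^2(0)/n}.$$
Since $\sigma^2(0)>0$, its $(2S+1)\times(2S+1)$ coefficient matrix is also positive definite.

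*Step 2: Multiplicities act as weights.* Let $\eta=\sum_{i=1}^mt_i(\delta_{z_i}-\delta_o)$. Eliminating $\mu_0$ from the normal equations shows that the posterior mean $u$ at $\mu_0+\eta$ satisfies
$$u(x)=\int R(x,x')\,\frac{y'-u(x')}{\sigma^2(x')}\,d\eta(x',y').\tag{5}$$

Call a formal series *balanced* if the coefficient of each monomial is a polynomial in $t$ whose degree is at most the monomial's degree in $z_1,\dots,z_m$. Balanced series are closed under sums, products and substitution into analytic maps. They are also closed under integration of a token variable against $\eta$, because each $t_i$ multiplies a difference that gains a degree in $z_i$.

Hence the network output at $\mu_0+\eta$ is balanced. So is $u$, by iterating (5). The two agree for all $t\in\mathbb N^m$ with $\sum_it_i\le n$, since these $t$ give contexts of size $n$. A polynomial of degree at most $n$ vanishing on that set is zero. The coefficients of $t_1\cdots t_m$ therefore agree through total degree $n$:
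$$\prod_{i=1}^m(\partial_{z_i}-\partial_o)\,\theta(x_0;\mu_0)\equiv(-1)^{m-1}\sum_{\pi}\frac{R(x_0,x_{\pi_1})\cdots R(x_{\pi_{m-1}},x_{\pi_m})\,y_{\pi_m}}{\sigma^2(x_1)\cdots\sigma^2(x_m)}+\cdots\tag{6}$$
Here $\pi$ runs over the orderings of $1,\dots,m$. The omitted terms have the same form, up to sign, with at least one $z_i$ replaced by $o$.

*Step 3: Removing the truncation.* Let $\mathbb K$ be the field of real sequences modulo a nonprincipal ultrafilter. A sequence of real power series defines, coefficient by coefficient, a power series over $\mathbb K$. This operation respects sums, products and exponentials of series without constant term.

Apply it to the sequence of examples. The bounds in Lemma 3 are uniform, since $N=1$. The left side of (6) thus remains a finite forest expansion, possibly with fewer edges. Since $n\to\infty$, (6) becomes an exact identity over $\mathbb K$. The coefficient determinant from Step 1 remains nonzero.

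*Step 4: Long paths.* For $m=1$, (6) reads
$$(\partial_{z_1}-\partial_o)\theta(x_0)=R(x_0,x_1)\,y_1/\sigma^2(x_1).\tag{7}$$
Differentiating in $y_1$ at $0$ shows that $R=\sum_\gamma b_\gamma e^\gamma$, a finite sum over two-variable patterns.

Suppose $b_\gamma\ne0$ for some $\gamma\ne0$. Take $m=S+1$ and $\Gamma=\sum_{i=1}^m\gamma(x_{i-1},x_i)$. On the right of (6), only the identity ordering contains all the edges of $\Gamma$. So the coefficient of $e^\Gamma$ is
$$\pm\,y_m\prod_{i=1}^m\frac{b_\gamma(x_{i-1},x_i)}{\sigma^2(x_i)}\neq0 .$$
On the left it is zero by Lemma 3. This contradicts Lemma 2, so $R\in\mathcal B$.

Now take the coefficient of the zero pattern in (7). By (1), the left side is a sum of $2S$ differences. Each contributes at most one product of a function of $x_0$ and a function of $z_1$. Hence $R$ has rank at most $2S$ over $\mathbb K$, contradicting the nonzero determinant. ∎

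### B.2 Proof of Theorem 5 (Collapse for Gaussian Heads)

Fix inputs, and let $p_j(y_1,\dots,y_j)$ be the chain-rule density. By consistency any observation can be placed last. So $\log p_j$ is quadratic in each variable separately, and is therefore a polynomial.

We show by induction that $p_j$ is Gaussian. Write
$$\log p_j-\log p_{j-1}=-\tfrac12\log(2\pi v)-\frac{(y_j-a)^2}{2v},$$
where $a$ and $v$ depend on $y_1,\dots,y_{j-1}$. Comparing powers of $y_j$ shows that $1/v$, $a/v$ and $\log v+a^2/v$ are polynomials. Thus the logarithm of the polynomial $1/v$ is rational. Its growth along lines forces $v$ to be constant.

Consequently $a$ is a polynomial, and the coefficient of $y_j^2$ in $\log p_j$ is constant. Reordering gives the same for every $y_i^2$. Since $a^2$ has degree at most two in $y_i$, the function $a$ is affine in $y_i$. The constant coefficient of $y_i^2$ then makes $(\partial a/\partial y_i)^2$ constant. So $a$ is affine, and $p_j$ is Gaussian.

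Let $m(x)$ and $V(x)$ be the mean and variance of one observation. Let $K(x,x')$ be the covariance of two different observations. These functions are analytic, because they can be read from the networks for $n=0$ and $n=1$. Averaging many observations at each of finitely many inputs shows that $K$ is positive semidefinite. Two observations at the same input have a joint density, so $\sigma^2(x)=V(x)-K(x,x)>0$.

The predictor is therefore a GP posterior. By Theorem 4, $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $r\le2S$ analytic features. The posterior is an analytic function of
$$\sum_i\frac{\phi(x_i)\phi(x_i)^\top}{\sigma^2(x_i)}\qquad\text{and}\qquad\sum_i\frac{\phi(x_i)(y_i-m(x_i))}{\sigma^2(x_i)}.$$
These take $r(r+3)/2\le S(2S+3)$ channels. ∎

## Appendix C: General Head Proofs

Throughout C.1–C.5 we assume the hypotheses of Theorem 6. Put $I_\mu(z,z')=\partial_{z'}\ell(z;\mu)$. Let $\psi(z)$ and $H(z)$ be the gradient and Hessian of $\log p(y\mid\cdot)$ at $\theta(x;\mu)$.

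### C.1 The Riccati Equation

First-order consistency says that $\psi(z)^\top\partial_{z'}\theta(x)=\psi(z')^\top\partial_z\theta(x')$. For each $x$, the scores $\psi(x,y)$ span $\mathbb R^{d_\theta}$, because the Fisher information is nonsingular. Choose labels whose scores form a basis, and solve for $\partial_{z'}\theta(x)$. This gives unique matrices $R(x,x')$, analytic in the weights, such that
$$\partial_{z'}\theta(x)=R(x,x')\psi(z'),\qquad R(x,x')^\top=R(x',x),\qquad I_\mu(z,z')=\psi(z)^\top R(x,x')\psi(z').\tag{8}$$

Call $\pi\in\mathcal M$ *neutral at $x$* if it is supported on $\{x\}\times\mathcal Y$ and
$$\int\psi\,d\pi=0,\qquad J:=-\int H\,d\pi\succ0 .$$
Richter's theorem states that the expectations of finitely many integrable functions are matched by some finitely supported probability measure (Richter, 1957). Applied to $\psi$, $\psi\psi^\top$ and $H$, it gives a neutral measure whose scores span $\mathbb R^{d_\theta}$.

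**Lemma 12 (Riccati Equation).** *Let $\mu\in\mathcal U$, let $\pi_i$ be neutral at $x_i$ with matrices $J_i$, and put $\mu_t=\mu+\sum_it_i\pi_i$ for $t\ge0$. Then $\theta(\cdot;\mu_t)=\theta(\cdot;\mu)$, and at $\mu_t$,*
$$\frac{\partial}{\partial t_i}R(x,x')=-R(x,x_i)J_iR(x_i,x').\tag{9}$$
*Moreover, $I_\mu$ is positive semidefinite.*

*Proof.* Along a ray in $t$, (8) is a system of ordinary differential equations for the vectors $\theta(x_j)$, with the matrices $R$ as continuous coefficients. By neutrality the initial value is an equilibrium. So the $\theta(x_j)$ are constant, and then (8) shows that every $\theta(x)$ is constant.

At any measure in $\mathcal U$, the derivative of $\theta(x)$ along $\pi_i$ is $R(x,x_i)\int\psi\,d\pi_i$. Apply $\partial_{z'}$ at $\mu_t$, where the integral vanishes. The result is $-R(x,x_i)J_iR(x_i,x')\psi(z')$. Differentiating in the other order gives $(\partial R(x,x')/\partial t_i)\psi(z')$. The scores span, so (9) follows.

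Now set all $t_i=\tau$. By (9), the symmetric block matrix $Q=[J_i^{1/2}R(x_i,x_j)J_j^{1/2}]$ satisfies $\dot Q=-Q^2$ for all $\tau\ge0$. A negative eigenvalue would blow up in finite time. Hence $Q(0)\succeq0$, and (8) gives the last claim. ∎

### C.2 Vanishing of Edges

**Lemma 13 (Finite Rank).** *If $\mu\in\mathcal U$ has $N$ atoms, then $I_\mu$ has rank at most $(N+1)S$ on each pair of sheets.*

*Proof.* Take a neutral measure at $x^\circ$ whose scores span. For $x$ in a small ball around $x^\circ$, keep its labels, and project its weight vector orthogonally onto the solutions of $\int\psi\,d\pi=0$. This gives neutral measures $\pi_x$ whose weights and matrices $J(x)$ are analytic in $x$. All inputs below lie in this ball.

By (1) and (8), $R=\sum_\gamma b_\gamma e^\gamma$, with matrix coefficients over $\mathcal B$. Suppose $b=b_\gamma\ne0$ for some $\gamma\ne0$. By symmetry and Lemma 2, the coefficient of $e^{\gamma(x',x)}$ in $R(x,x')$ is $b(x',x)^\top$.

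Fix an even $m>S$. Iterating (9) with $\pi_{x_1},\dots,\pi_{x_{m-1}}$ gives, at $t=0$,
$$\frac{\partial^{m-1}R(x_0,x_m)}{\partial t_1\cdots\partial t_{m-1}}=-\sum R(x_0,x_{i_1})J(x_{i_1})R(x_{i_1},x_{i_2})\cdots J(x_{i_{m-1}})R(x_{i_{m-1}},x_m).\tag{10}$$
The sum is over the orderings of $1,\dots,m-1$.

The scores are constant in $t$. So by (8), the left side of (10) is a $\mathcal B$-linear combination of $m$-th weight derivatives of $\theta(x_0)$ at fixed labels. Fixing labels creates no edges. By Lemma 3, the left side has coefficient zero at the path
$$\Gamma=\gamma(x_0,x_1)+\gamma(x_2,x_1)+\gamma(x_2,x_3)+\dots+\gamma(x_m,x_{m-1}).$$

On the right only the identity ordering contributes to $\Gamma$, with coefficient
$$-\,b(x_0,x_1)J(x_1)b(x_2,x_1)^\top J(x_2)\cdots b(x_m,x_{m-1})^\top .$$
Choose $a,a'$ with $b(a,a')\ne0$. Set the even-indexed variables to $a$ and the odd-indexed ones to $a'$. The coefficient becomes $-W(J(a)W)^{m/2-1}$, where $W=b(a,a')J(a')b(a,a')^\top$. Since $W$ is nonzero and positive semidefinite, and $J(a)\succ0$, this is nonzero. That contradicts Lemma 2.

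Thus $R$ has entries in $\mathcal B$, and $I_\mu\in\mathcal B$ on each pair of sheets. By Lemma 2 and analytic continuation, $I_\mu$ equals the sum of those terms of (1) whose pattern is zero. Each such term is a single product. ∎

**Lemma 14 (No Edges).** *For $\mu\in\mathcal U$ and every $m$, the expansion of $\partial_{z_1}\cdots\partial_{z_m}\ell(z_0;\mu)$ has coefficient zero at every nonzero pattern.*

*Proof.* By first-order consistency the function is symmetric in $z_0,\dots,z_m$. It therefore suffices to exclude the edge $01$.

Group the expansion as $\sum_\gamma C_\gamma e^{\gamma(z_0,z_1)}$ according to that edge. If a pattern with $\gamma_{01}=\gamma\ne0$ has nonzero coefficient, then $C_\gamma\ne0$ by Lemma 2. Fix $z_2,\dots,z_m$ so that $C_\gamma$ remains nonzero. All the $C_{\gamma'}$ now lie in the two-variable ring $\mathcal B$. By Lemma 2, the resulting kernel in $(z_0,z_1)$ is not in $\mathcal B$. An analytic kernel of finite rank lies in $\mathcal B$, so this kernel has infinite rank.

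But the kernel is $\partial_{z_2}\cdots\partial_{z_m}I_\mu$, a pointwise limit of forward difference quotients. By Lemma 13 each quotient has rank at most $2^{m-1}(N+m)S$. The limit obeys the same bound, a contradiction. ∎

### C.3 Pruning

Call functions $P_1,\dots,P_D$ of a vector $\eta$ *adaptive linear statistics* if each $P_j$ is an affine function of $\eta$ whose coefficients depend only on $P_1,\dots,P_{j-1}$.

**Lemma 15 (Reduction to Pooling).** *There are $\mu_0\in\mathcal U$ and $D<\infty$ such that, for every finite $Z\subset\mathcal Z$, the vector $(\ell(z;\mu_0+\eta))_{z\in Z}$ is a function of $D$ adaptive linear statistics of $\eta\in\mathbb R^Z$ near $0$.*

*Proof.* Consider triples $(s,E,E')$ of a channel, a query sheet and a key sheet. Call a triple *separable* if the function $\gamma_s$ in (4) vanishes on $E\times E'$ for every $\mu\in\mathcal U$.

For each remaining triple, pick a measure at which $\gamma_s\neq0$. By analyticity, some convex combination $\mu_0$ of these measures has $\gamma_s\ne0$ for all of those triples at once. If there are none, take any $\mu_0\in\mathcal U$. We may add small atoms at the origins of the observation sheets.

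Call the $N$ atoms of $\mu_0$ and the target origin *anchors*. Call the tokens carrying $\eta$, and the targets, *free*. We treat free tokens as distinct from anchors even when their values coincide. For each channel $s$, anchor $a$ and observation sheet $E'$, put
$$P_{s,a,E'}=\int_{E'}M_s(a,z)\,d\eta(z).$$
There are $D=c(N+1)S$ of these. For an anchor $a$,
$$r_s(a)=\int M_s(a,z)\,d\mu_0(z)+\sum_{E'}P_{s,a,E'}.$$

For a separable triple, $M_s(\zeta,z)=\lambda_{s,E'}(\zeta)M_s(o_E,z)$, where $\lambda_{s,E'}(\zeta)=\exp\langle q_s(\zeta)-q_s(o_E),k_s(o_{E'})\rangle$. So for a free token $\zeta\in E$,
$$r_s(\zeta)=\int M_s(\zeta,z)\,d\mu_0(z)+\sum_{E'\text{ separable}}\lambda_{s,E'}(\zeta)P_{s,o_E,E'}+\sum_{E'\text{ not separable}}\int_{E'}M_s(\zeta,z)\,d\eta(z).\tag{11}$$

Define the *pruned network* by deleting the last sum of (11) in every channel. By induction on $s$, each of its states $r_s$ is a function of the token and of the statistics $P$ from channels at most $s$. Hence in the pruned network the $P$'s are adaptive linear statistics, and they determine the output.

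It remains to compare the two networks. Expand their weight derivatives at $\eta=0$ as in Appendix A.2, using (11). An edge arises exactly when a term uses the last sum of (11). That edge is nonzero by the choice of $\mu_0$. No pair of variables receives two edges, so edges cannot cancel within a term.

The derivatives of the pruned network are therefore the zero-pattern parts of the original derivatives. By Lemma 14 these parts are the whole. Allowing repeated points among $z_1,\dots,z_m$ gives every Taylor coefficient in $\eta$. So the two outputs agree near $0$. ∎

### C.4 Convexity Removes Adaptivity

**Lemma 16 (Fixed Features).** *Let $G$ be convex and analytic on an open convex set. If $\nabla G$ is a function of $D$ adaptive linear statistics, then the values of $\nabla G$ lie in an affine space of dimension at most $D$.*

*Proof.* Equivalently, the space of vectors $a$ for which $\langle a,\nabla G\rangle$ is constant has codimension at most $D$. By analyticity it suffices to prove this on some open subset.

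We use induction on $D$; the case $D=0$ is immediate. If $P_1$ is constant, discard it. Otherwise choose affine coordinates $(t,u)$ with $t=P_1$, and work on the product of an interval and a ball. Put
$$\mathcal N_t=\{a:\langle a,\nabla_uG(t,u)\rangle\text{ is constant in }u\}=\bigcap_u\ker\nabla^2_uG(t,u).$$
By induction, $\mathcal N_t$ has codimension at most $D-1$ in the $u$-space. Near a value of $t$ where its dimension is smallest, it is the kernel of a finite stack of these Hessians with constant rank. So it has an analytic frame there.

Let $a(t)$ be a member of the frame. The quadratic form $\nabla^2G(t,u)$ vanishes at $(0,a(t))$. Since the form is positive semidefinite, that vector lies in its kernel. In particular,
$$\langle a(t),\partial_t\nabla_uG(t,u)\rangle=0 .$$
The function $\langle a(t),\nabla_uG(t,u)\rangle$ does not depend on $u$. Differentiating it in $t$ now shows that $\langle\dot a(t),\nabla_uG(t,u)\rangle$ does not depend on $u$ either. Thus $\dot a(t)\in\mathcal N_t$.

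It follows that $\mathcal N_t$ is a fixed subspace. It lies in the kernel of $\nabla^2G$ throughout an open set, and has codimension at most $D$ in the full space. ∎

### C.5 Proof of Theorem 6 (First-Order Collapse)

Take $\mu_0$ and $D$ from Lemma 15, and let $Z$ be finite. For small positive $\eta\in\mathbb R^Z$, the vector $(\ell(z;\mu_0+\eta))_{z\in Z}$ has a symmetric positive semidefinite Jacobian, by Lemma 12. It is therefore the gradient of a convex analytic function. By Lemmas 15 and 16 its values lie in an affine space of dimension at most $D$.

By analytic continuation along segments from $\mu_0$, the same affine space contains $(\ell(z;\mu))_{z\in Z}$ for every $\mu\in\mathcal U$ with $\mu-\mu_0$ supported on $Z$.

Let $\mathcal V$ be the span of the functions $\ell(\cdot;\mu)-\ell(\cdot;\mu_0)$, for $\mu\in\mathcal U$. If $D+1$ of them were independent, we could choose $Z$ to contain all the supports involved and to witness the independence. This is impossible, so $\dim\mathcal V\le D$. A basis $T$ of $\mathcal V$ gives the first formula.

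For the second, note that $I_\mu(z,\cdot)=\partial_z\ell(\cdot;\mu)\in\mathcal V$. Suppose $\int T\,d\mu=\int T\,d\mu'$. The derivative of $\ell(z;\cdot)$ along the segment from $\mu$ to $\mu'$ is then
$$\int I(z,z')\,d(\mu'-\mu)(z')=0 .$$
Since the scores span, the derivative of $\theta(x;\cdot)$ vanishes too. So $\theta$ depends on $\mu$ only through $\int T\,d\mu$. The resulting decoder is analytic, because $\int T\,d\mu$ can be varied locally through the weights of finitely many points on which $T$ has full rank. ∎

### C.6 Proofs of the Corollaries

*Proof of Corollary 7.* Let $\ell_\infty(z;\mu)$ be the output at $1/n=0$ on the normalization of $\mu$. It is a TNP on $\mathcal U$, with one extra channel for the total mass.

Let $\nu\in\mathcal U$ be a probability measure. The empirical measures $\nu_n=\mu_n/n$ lie on the finite support of $\nu$ and converge to it almost surely. The normalization of $\mu_n+\delta_z$ equals that of $\nu_n+\delta_z/n$, and $1/n$ changes by $O(n^{-2})$. Taylor's theorem gives
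$$n\,\Delta(z,z';\mu_n)\to\partial_z\ell_\infty(z';\nu)-\partial_{z'}\ell_\infty(z;\nu).$$
If this limit always vanishes, then by scaling $\ell_\infty$ is first-order consistent on $\mathcal U$, and Theorem 6 applies. ∎

*Proof of Corollary 8.* Let $\mu_t$ run along the segment from $\mu$ to $\mu'$. By Theorem 6, $\ell((x,y);\mu_t)$ is a finite sum of products of analytic functions of $x$ and of $t$. Hence
$$p(y\mid x,\mu_t)=a_y(x)\,b_y(t)\,e^{\gamma_y(x,t)},$$
with $a_y,b_y>0$ and $\gamma_y$ a pattern. These probabilities sum to one. By Lemma 2 the coefficient of each nonzero pattern vanishes, and by positivity no such pattern can occur. So the ratio $\lambda_y=p(y\mid x,\mu')/p(y\mid x,\mu)$ does not depend on $x$.

With two classes, normalization gives $\lambda_0+(\lambda_1-\lambda_0)\,p(1\mid x,\mu)=1$. If $p(1\mid x,\mu)$ depends on $x$ for some $\mu$, then $\lambda_0=\lambda_1=1$ for every $\mu'$. ∎

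*Proof of Corollary 9.* Fix $\mu\in\mathcal U$ and a finite set $Z$. The optimal value at $\mu+\eta$, for positive $\eta\in\mathbb R^Z$, is a maximum of affine functions of $\eta$. The vector $(\ell(z;\mu+\eta))_{z\in Z}$ is a continuous subgradient, and hence the gradient. Its Jacobian is therefore symmetric. Let $\eta\to0$. ∎

## Appendix D: Variance Lower Bound Proof

*Proof of Theorem 10.* Put $\rho=2S$, $k=\lfloor n/(4\rho)\rfloor$ and $m=2\rho k$. If $k<2$, then $n<16S$ and we are done. Otherwise $n/3\le m\le n/2$. Fix disjoint sets $\mathcal I,\mathcal J$ of $m$ indices each. Hold the labels fixed, and write $X=(x_1,\dots,x_n)$ and $A=(\mathbf K+\sigma^2\mathbf I)^{-1}$.

*Step 1: A generic context.* Every minor of $A_{\mathcal I\mathcal J}$ is an analytic function of $X$. None vanishes identically. To see this, match the rows of the minor with its columns, and place each matched pair at a common location. Then move the pairs and all remaining points far apart. The minor tends to a nonzero product.

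We may therefore fix $X$ in the given open set so that all these minors are nonzero and the $x_i$ are linearly independent over $\mathbb Q$. Put $t_i(x)=K(x,x_i)$. Distinct monomials in the $t_i$ are exponentials of polynomials with nonconstant differences, and so are linearly independent over $\mathbb C[x]$. Hence the points $(x,t(x))$, for $x$ in any interval, are Zariski dense in $\mathbb C^{1+n}$.

*Step 2: The Hessian of the predictor.* All derivatives in this step are in $X$. Let $U$ be the span of the matrices $\nabla^2h_{j,a}$ and $\nabla h_{j,a}\nabla h_{j,b}^\top$. It does not depend on $x$, and $\dim U\le2nd^2$.

By the chain rule and induction on $s$, every other term in the Hessian of the output has some $\nabla r_s$ as its left or right factor. So for each $x$, the Hessian is an element of $U$ plus a matrix of rank at most $\rho$. From now on we keep only the $\mathcal I\times\mathcal J$ block, and work over $\mathbb C$.

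*Step 3: The Hessian of the variance.* The variance is $1-t^\top At$, and $\partial t_i/\partial x_i=(x-x_i)t_i$. Its Hessian block is therefore a polynomial $\mathsf H(x,t)$, quadratic in $t$, with
$$\mathsf H(x,t)_{ij}=-2x^2\,t_iA_{ij}t_j+(\text{terms of degree at most one in }x).$$

Consider the variety of tuples $(x,t,P,Q)$, with $P,Q\in\mathbb C^{m\times\rho}$, such that $\mathsf H(x,t)-PQ^\top\in U$. By Steps 1 and 2 its projection to $(x,t)$ is dominant. A dominant map of complex varieties has local holomorphic sections over a dense Zariski-open set. So for arbitrarily large $|x|$ there are holomorphic $P(t),Q(t)$, on some open set of $t$, with
$$\mathsf H(x,t)-P(t)Q(t)^\top\in U .\tag{12}$$

*Step 4: Differentiating the factorization.* Split $\mathcal J$ into $k$ blocks of size $2\rho$, and let $V\subset\mathbb C^{\mathcal J}$ be the span of their indicator vectors. Differentiate (12) at one point $t$, in directions $a\in\mathbb C^{\mathcal I}$ and $b\in V$:
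$$D_aD_b\mathsf H\in U+(D_aD_bP)Q^\top+P(D_aD_bQ)^\top+(D_bP)(D_aQ)^\top+(D_aP)(D_bQ)^\top .$$
The second and third terms on the right lie in a fixed space of dimension at most $2m\rho$. As $b$ ranges over $V$, the columns of $D_bP$ lie in a subspace $W_1$ of dimension $k\rho=m/2$. Likewise the columns of $D_bQ$ lie in a subspace $W_2$ of dimension $m/2$.

Hence $a\otimes b\mapsto-D_aD_b\mathsf H/(2x^2)$, viewed as a map
$$\mathbb C^{\mathcal I}\otimes V\longrightarrow(\mathbb C^{\mathcal I}/W_1)\otimes(\mathbb C^{\mathcal J}/W_2),$$
has rank at most $2nd^2+2m\rho$.

Since $\mathsf H$ is quadratic in $t$, $D_aD_b\mathsf H$ does not depend on $t$. Let $|x|\to\infty$ along a sequence on which $W_1$ and $W_2$ converge in the Grassmannian. Rank is lower semicontinuous, so the same bound holds for $a\otimes b\mapsto(a_iA_{ij}b_j)_{ij}$, modulo the limiting subspaces.

*Step 5: Counting.* For $i\in\mathcal I$, put $V_i=\{(A_{ij}b_j)_j:b\in V\}$, and let $\bar V_i$ be its image in $\mathbb C^{\mathcal J}/W_2$. By Step 1, any $2\rho$ of the spaces $V_i$ span $\mathbb C^{\mathcal J}$. So the dimensions of any $2\rho$ of the $\bar V_i$ sum to at least $m/2=k\rho$.

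Choose $m/2\ge2\rho$ indices whose coordinate vectors form a basis of $\mathbb C^{\mathcal I}/W_1$. Over these indices the average of $\dim\bar V_i$ is at least $k/2$. The image of the limiting map contains the direct sum of the corresponding spaces $\bar e_i\otimes\bar V_i$. Therefore
$$\frac{mk}4\le2nd^2+2m\rho .$$
Since $n\le3m$, this gives $k\le24d^2+16S$. Finally,
$$n<8S(k+1)\le192\,S\,(S+d^2).\qquad∎$$
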